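\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sS}{\mathsf S}
\newcommand{\hPhi}{\widehat\Phi}
\newcommand{\hJ}{\widehat J}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\etar}{\varepsilon_{\mathrm{tar}}}

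\title{Minimax Optimal Sampling under Reconstructed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of sampling a Gibbs law on an unknown compact $d$-dimensional manifold $M\subset\R^D$, given $N$ random points of $M$. For $C^2$ manifolds, Banerjee and Bhattacharyya obtain a Wasserstein error of order $(\log N/N)^{1/d}$, with an iteration bound that is exponential in a power of $N$. For the uniform law, Divol obtains $(\log N/N)^{2/d}$. We give a Metropolis--Hastings sampler whose error is $O(N^{-2/d})$ after $O(\log N)$ iterations. This follows from a deterministic result: on a manifold of smoothness $\beta\ge2$, the $W_p$ error is controlled by the $L^p$ norm of the $\beta$-th power of the distance to the cloud. The bound is sharp for every sufficiently dense cloud. For random clouds we obtain the exact minimax order $(\min\{p,\log N\}/N)^{\beta/d}$, uniformly over $1\le p\le\infty$ and $D$. Finally, for uniform observations, $d\ge4$ and finite $p$, we show that the optimal rate $N^{-\beta/d}$ remains attainable for $1<\beta<2$, where the reach may be zero.
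\end{abstract}

\section{Introduction}

Constrained sampling algorithms usually take a description of the constraint as an input. This paper concerns a lower dimensional constraint $M\subset\R^D$ of which only a finite subset $\cX$ is available. Given a potential $g:\R^D\to\R$ that can be evaluated, the aim is to draw from
\begin{equation}
 \pi_M(dy)\propto e^{-g(y)}\,\Vol_M(dy). \tag{Oracle Problem}
\end{equation}

\citet{bb2026} reconstruct $M$ up to Hausdorff error $\Delta$, penalize the squared distance to the reconstruction with strength $\kappa$, and run a random walk in $\R^D$. Their main theorem bounds the stationary $W_2$ error by a multiple of $\kappa^{-1/2}+\Delta\sqrt\kappa$, which is at best $\sqrt\Delta$. To reach accuracy $\etar$, their guarantee asks for $\widetilde O(\etar^{-d})$ observations and $\exp\{O(\etar^{-2})\}$ iterations. They also show that tuning $\kappa$ cannot remove the square root. We therefore change the sampler. Under the same assumptions we need
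\[
 O(\etar^{-d/2})\ \text{observations}\qquad\text{and}\qquad O(\log(1/\etar))\ \text{iterations},
\]
and no method can lower the order of the first quantity in the worst case.

The unit circle with $g\equiv0$ indicates what to expect. Join consecutive observations by chords and sample the resulting polygon by length. A chord across a gap of length $\ell_i$ lies within $O(\ell_i^2)$ of its arc, and its length has relative error $O(\ell_i^2)$. Since that gap carries mass proportional to $\ell_i$, this suggests a $W_2$ error of order
\[
 \Bigl(\sum_i\ell_i\cdot\ell_i^4\Bigr)^{1/2}\asymp N^{-2}.
\]
The largest gap, of order $\log N/N$, plays no special role. To carry this out in general, we estimate finitely many charts $\hPhi_a$ at a resolution that follows the gaps in the cloud. We then run a Markov chain on pairs $(a,u)$, consisting of a chart and a coordinate, with target proportional to
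\begin{equation}
 \chi_a(\hPhi_a(u))\,e^{-g(\hPhi_a(u))}\,\hJ_a(u), \tag{Chart Method}
\end{equation}
and report $\hPhi_a(u)$. Here $(\chi_a)$ is a partition of unity and $\hJ_a$ is the area element of $\hPhi_a$.

\medskip\noindent\textbf{Technical Developments}:
\begin{enumerate}
\item Near a gap of size $h$, a chart of smoothness $\beta$ is estimated to order $h^\beta$, but its area element only to order $h^{\beta-1}$. We write the error in the area element as the divergence of a field of size $h^\beta$, plus a remainder of size $h^{\min\{\beta,2\beta-2\}}$ (Lemma~\ref{lem:jacobian}). Transport distances are controlled by the field itself. The decomposition holds even when neighboring gaps have very different sizes, so the errors can be averaged over $M$ (Theorem~\ref{thm:main}).
\item For $\beta<2$ the remainder dominates. Uniform observations carry a second source of information about area, namely how many of them fall in a region. We use these counts above the scale $N^{-(2-\beta)/d}$ and the fitted geometry below it. This restores the optimal rate for $d\ge4$ (Theorem~\ref{thm:rough}).
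\end{enumerate}

\section{Background and Related Literature}

Samplers for a known submanifold, such as that of \citet{zappa2018}, use equations for the constraint. For an unknown one, much of the literature concerns Hausdorff reconstruction \citep{kim2015,aamari2019}. The sampling problem studied here is that of \citet{bb2026}.

The closest earlier result is \citet[Theorem~3.7]{divol2022}. It estimates the normalized volume of a $C^k$ manifold, $k\ge2$, at the Wasserstein rate $(\log N/N)^{k/d}$, and shows that this is minimax up to the logarithm. That work uses local polynomial patches at a single bandwidth and a sampling density bounded above and below. It also gives an algorithm for uniform sampling, and it allows small tubular noise, which we do not. Thus the exponent $2/d$ was already known for $g\equiv0$. We close the logarithmic gap and determine the dependence on $p$. We also give bounds that are sharp cloud by cloud, and we allow vanishing sampling densities and smoothness below two.

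\citet{tang2023} estimate an unknown density on an unknown manifold of smoothness $\beta>1$, also with charts and a partition of unity. Their density has smoothness at most $\beta-1$, and the resulting $W_1$ rate is at best $N^{-\beta/(2\beta-2+d)}$. Our target is determined by the geometry and by $g$, which makes the faster rate $N^{-\beta/d}$ possible.

Several of our tools are borrowed. \citet{krieg2021} showed that, for recovering a function on a \emph{known} manifold, an integral norm of the distance to the cloud replaces the covering radius. We follow them in fitting at a local scale and in placing bumps inside the gaps for lower bounds. Gluing cubes in decreasing order of size is a device of \citet{harvey1970}. The comparison of Wasserstein distances with negative Sobolev norms appears in \citet{peyre2018} and \citet{divol2022}, and the latter also uses it to bound smoothed empirical fluctuations. The minorization of the independence sampler is due to \citet{mengersen1996}.

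\section{Model and notation}\label{sec:model}

Fix $1\le d<D$. We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for an open ball, $d_A$ for the distance to a set $A$, and $W_p$ for the Wasserstein distance with Euclidean cost. The measure $\Vol_M$ is $d$-dimensional Hausdorff measure on $M$, its mass is $V_M$, and $\Unif(M)=\Vol_M/V_M$. Norms in $L^p(M)$ are taken with respect to $\Unif(M)$, and $p'$ is the exponent conjugate to $p$. The push-forward of a measure or density $f$ by a map $\Phi$ is $\Phi_\#f$.

For $\beta>1$, let $\|\phi\|_\beta$ be the maximum of the suprema of the derivatives of $\phi$ of orders $1,\dots,\lceil\beta\rceil-1$ and of the $(\beta+1-\lceil\beta\rceil)$-H\"older seminorm of the last of them. Derivatives are measured in operator norm. In particular, $\beta=2$ asks only for a Lipschitz gradient.

\begin{assumption}[Manifold]\label{ass:M}
The set $M$ belongs to the following class $\cM(\beta,r,L,V)$. It is compact and connected, and $V_M\le V$. For each $y\in M$ there are a $d$-dimensional subspace $T_y$ and a map $\phi_y:T_y\cap B(0,r)\to T_y^\perp$ with $\phi_y(0)=0$, $\nabla\phi_y(0)=0$, $\|\phi_y\|_\beta\le L$ and
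\[
 M\cap B(y,r)\subseteq\{y+v+\phi_y(v):v\in T_y,\ |v|<r\}\subseteq M.
\]
\end{assumption}

\begin{assumption}[Potential]\label{ass:g}
The function $g:\R^D\to\R$ is $G$-Lipschitz.
\end{assumption}

\begin{assumption}[Inputs]\label{ass:tuning}
The algorithm is given $d$, an integer $k\ge\max\{1,\beta-1\}$, and a radius $0<R\le r$ such that
\[
 \|\nabla\phi_y(v)\|\le\eta:=5^{-d}/10\qquad\text{for }y\in M,\ |v|<R.
\]
\end{assumption}

Neither $k$ nor $R$ depends on the cloud or on $p$. Throughout, $c,C>0$ are constants that depend only on $d,\beta,r,L,V,G,k,R$, unless stated otherwise. They do not depend on $D$, $p$ or the cloud.

\begin{lemma}[Basic geometry]\label{lem:geometry}\leavevmode
\begin{enumerate}
\item[(i)] A compact connected $C^2$ submanifold without boundary and with reach at least $\tau_0$ lies in $\cM(2,\tau_0/8,\max\{1,2/\tau_0\},V_M)$, and $R=\eta\tau_0/2$ is admissible. Conversely, for $\beta\ge2$, every member of $\cM(\beta,r,L,V)$ has reach at least $\min\{r/2,1/L\}$.
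\item[(ii)] Under Assumption~\ref{ass:M}, $\diam M\le C$, and $ct^d\le\Vol_M(B(y,t))\le Ct^d$ for $y\in M$ and $0<t\le\diam M$.
\item[(iii)] Under Assumptions~\ref{ass:M} and~\ref{ass:g}, for all $1\le s<\infty$ and $\varphi\in C^1(\R^D)$,
\[
 \|\varphi-\pi_M(\varphi)\|_{L^s(M)}\le C\|\nabla\varphi\|_{L^s(M)},
\]
with $C$ independent of $s$.
\end{enumerate}
\end{lemma}

\paragraph{Reconstruction of the charts.}
Let $\cX\subset M$ be finite and nonempty, and set
\[
 \rho:=\frac{R}{4\sqrt d},\qquad Q_0:=[-3\rho,3\rho)^d,\qquad n_0:=4dk^2.
\]
All ties below are broken by a fixed rule.

\emph{Step 1: coordinates.} Greedily select a maximal $\rho$-separated subset $\{x_a:a\in\cA\}$ of $\cX$. For each $a$, build orthonormal vectors $E^1,\dots,E^d$ in turn. To obtain $E^i$, choose the $x\in\cX\cap B(x_a,\rho)$ for which $x-x_a$ has the longest component orthogonal to $E^1,\dots,E^{i-1}$, and normalize that component. Let $E_a$ be the matrix with these columns, and put
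\[
 u_a(x):=E_a^\top(x-x_a),\qquad
 \chi_a(x):=\frac{(2\rho-|x-x_a|)_+}{\max\{\rho/2,\ \sum_{a'}(2\rho-|x-x_{a'}|)_+\}}.
\]

\emph{Step 2: resolution.} Fix $a$ and let $U_a:=u_a(\cX\cap B(x_a,R))$. A half-open cube is \emph{filled} if each of its $n_0^d$ congruent half-open subcubes meets $U_a$. Starting from $Q_0$, replace a cube by its $2^d$ dyadic children whenever all of them are filled. This terminates because $U_a$ is finite. List the final cubes as $Q_1,Q_2,\dots$, with centers $z_j$ and sides $\ell_1\ge\ell_2\ge\cdots$. We write $2Q_j$ for the open concentric cube of side $2\ell_j$.

\emph{Step 3: fitting and gluing.} For each of the $n_0^d$ subcubes of $Q_j$, choose one $x\in\cX\cap B(x_a,R)$ with $u_a(x)$ in that subcube. Let $P_j:\R^d\to\R^D$ be the least-squares polynomial of degree at most $k$ for the pairs $(u_a(x),x)$. Define
\[
 \theta_j(u):=\min\bigl\{1,(2-2|u-z_j|_\infty/\ell_j)_+\bigr\},\qquad
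 \zeta_j:=\max_{i\le j}\theta_i-\max_{i<j}\theta_i,
\]
where an empty maximum is zero. On $Q_0$ set
\[
 \hPhi_a:=\sum_j\zeta_jP_j,\qquad \hJ_a:=\det(\nabla\hPhi_a^\top\nabla\hPhi_a)^{1/2},
\]
with $\hJ_a:=1$ on the null set where $\hPhi_a$ is not differentiable.

The reconstruction \emph{fails} if some frame cannot be completed or if $Q_0$ is not filled for some $a$. In that case the sampler returns a fixed point of $\cX$.

We measure the quality of the cloud by
\[
 \cD_{p,s}:=\|d_{\cX}^{\,s}\|_{L^p(M)},\qquad \eps:=\sup_Md_{\cX}.
\]
The next proposition bounds $\cD_{p,s}$ for random clouds. For fixed $p$ and uniform observations, its order is known \citep[Proposition~1]{krieg2021}. Put $p_N:=\min\{p,\log N\}$.

\begin{proposition}[Gaps of a random cloud]\label{prop:gaps}
Let Assumption~\ref{ass:M} hold and let $0<s\le\beta$. Suppose $\cX$ consists of $N\ge3$ independent points with density $f_{\rm obs}$ with respect to $\Unif(M)$. For $1\le p<\infty$,
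\begin{equation}\label{eq:moment}
 (\E\cD_{p,s}^p)^{1/p}\le C(p/N)^{s/d}\,\|f_{\rm obs}^{-s/d}\|_{L^p(M)}.
\end{equation}
If $f_{\rm obs}\ge f_{\min}>0$, then for $1\le p\le\infty$ and $0<\alpha<1$,
\begin{equation}\label{eq:tail}
 \Pp\Bigl\{\cD_{p,s}>C\Bigl(\frac{p_N+\log(1/\alpha)}{N}\Bigr)^{s/d}\Bigr\}\le\alpha,
 \qquad \E\cD_{p,s}\le C\Bigl(\frac{p_N}{N}\Bigr)^{s/d},
\end{equation}
where $C$ also depends on $f_{\min}$.
\end{proposition}

\section{Algorithm and Main Results}

The state space is $\sS:=\cA\times Q_0$, with the product of counting and Lebesgue measure. Write $\hPhi(a,u):=\hPhi_a(u)$ and
\[
 \omega_a:=\chi_ae^{-g},\qquad w(a,u):=\omega_a(\hPhi_a(u))\,q_a(u),\qquad Z:=\int_{\sS}w.
\]
The area weights are $q_a:=\hJ_a$ unless another choice is specified.

\begin{algorithm}[ht]
\caption{Independence Metropolis--Hastings on the Reconstructed Charts}\label{alg}
\begin{algorithmic}[1]
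\Require Initial state $S_0\in\sS$ and number of iterations $m$
\For{$i=0,\dots,m-1$}
\State Draw $S'$ uniformly on $\sS$ and $U$ uniformly on $(0,1)$
\State Set $S_{i+1}\gets S'$ if $Uw(S_i)\le w(S')$, and $S_{i+1}\gets S_i$ otherwise
\EndFor
\State \Return $\hPhi(S_m)$
\end{algorithmic}
\end{algorithm}

Let $\hpi_m$ be the law of the output given the observations. Our main theorem makes no assumption on how the cloud was produced.

\begin{theorem}[Finite-time approximation from an arbitrary cloud]\label{thm:main}
Suppose Assumptions~\ref{ass:M}--\ref{ass:tuning} hold with $\beta\ge2$. For every finite nonempty $\cX\subset M$, every $1\le p\le\infty$, every initial law on $\sS$ and every $m\ge0$,
\begin{equation}\label{eq:main}
 W_p(\hpi_m,\pi_M)\le C\Bigl(e^{-cm}+\|d_{\cX}^{\,\beta}\|_{L^p(M)}\Bigr).
\end{equation}
\end{theorem}

The proof has three parts.
\begin{enumerate}
\item \textbf{Local reconstruction.} Lemmas~\ref{lem:charts}--\ref{lem:jacobian} bound the errors of the charts and of their area elements in terms of nearby gaps.
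\item \textbf{The stationary law.} Proposition~\ref{prop:stability} turns these bounds into a transport bound.
\item \textbf{Convergence of the chain.} Proposition~\ref{prop:mixing} gives a geometric rate that does not deteriorate as the cloud grows.
\end{enumerate}

\begin{corollary}[Complexity in $N$]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\cX$ consist of $N\ge3$ independent points with density $f_{\rm obs}$.
\begin{enumerate}
\item[(i)] If $f_{\rm obs}\ge f_{\min}>0$, then, with $C$ also depending on $f_{\min}$,
\[
 \E W_p(\hpi_m,\pi_M)\le C\Bigl\{e^{-cm}+\Bigl(\frac{p_N}{N}\Bigr)^{\beta/d}\Bigr\},\qquad 1\le p\le\infty.
\]
With $p_N+\log(1/\alpha)$ in place of $p_N$, the right side bounds $W_p(\hpi_m,\pi_M)$ with probability at least $1-\alpha$.
\item[(ii)] For any $f_{\rm obs}$ and $p<\infty$,
\[
 \E W_p(\hpi_m,\pi_M)\le C\bigl\{e^{-cm}+(p/N)^{\beta/d}\|f_{\rm obs}^{-\beta/d}\|_{L^p(M)}\bigr\}.
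\]
\item[(iii)] Under Assumptions~1--3 of \citet{bb2026}, the inputs $k=1$ and $R=\eta\tau_0/2$ give
\[
 \E W_2(\hpi_m,\pi_M)\le C(e^{-cm}+N^{-2/d}).
\]
Hence $N=O(\etar^{-d/2})$ and $m=O(\log(1/\etar))$ suffice for accuracy $\etar$.
\end{enumerate}
\end{corollary}

The algorithm does not use $\beta$. Given the reach bound $\tau_0$, a single run with degree $k$ attains these rates for all $2\le\beta\le k+1$ and all $p$.

\subsection{Approximation of the Target by the Stationary Law}

Call the cloud \emph{dense} if $\eps\le\eps_0$. Here $\eps_0\le\rho/n_0$ is a positive constant, which the proofs decrease finitely many times. Assumptions~\ref{ass:M}--\ref{ass:tuning} are in force for the rest of this section, with any $\beta>1$.

\begin{lemma}[True charts]\label{lem:charts}
For a dense cloud the reconstruction succeeds, $|\cA|\le C$, the functions $\chi_a$ are $C$-Lipschitz, and $\sum_a\chi_a=1$ on $M$. For each $a$ there is a $1.1$-Lipschitz map $\Phi_a:B(0,0.9R)\to M$ with
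\[
 \Phi_a(0)=x_a,\qquad u_a\circ\Phi_a=\mathrm{id},\qquad\|\Phi_a\|_\beta\le C.
\]
Every $x\in M\cap B(x_a,R)$ with $|u_a(x)|<0.9R$ equals $\Phi_a(u_a(x))$. In particular,
\begin{equation}\label{eq:range}
 M\cap B(x_a,2\rho)\subseteq\Phi_a(Q_0)\subseteq\overline B(x_a,0.825R).
\end{equation}
\end{lemma}

Let $J_a\in[1,1.1^d]$ be the area element of $\Phi_a$, and write $\Phi(a,u):=\Phi_a(u)$. On $Q_0$ define the local errors and the local scale by
\[
 e_j:=\zeta_j(P_j-\Phi_a),\qquad h_a(u):=\max\{\ell_j:u\in2Q_j\}.
\]

\begin{lemma}[Local accuracy]\label{lem:local}
Whenever the reconstruction succeeds, $|\hPhi_a-x_a|\le C$ and $u_a\circ\hPhi_a=\mathrm{id}$ on $Q_0$. For a dense cloud, $\hPhi_a-\Phi_a=\sum_je_j$, and almost everywhere on $Q_0$,
\begin{gather}
 |e_j|+\ell_j\|\nabla e_j\|\le C\ell_j^\beta\mathbf 1_{2Q_j},\label{eq:ej}\\
 |\hPhi_a-\Phi_a|\le Ch_a^\beta,\qquad\|\nabla\hPhi_a-\nabla\Phi_a\|\le Ch_a^{\beta-1}.\label{eq:charterror}
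\end{gather}
Moreover, for $0<s\le\beta$ and $1\le p\le\infty$,
\begin{equation}\label{eq:h}
 \|h_a^s\|_{L^p(Q_0)}\le C\cD_{p,s}.
\end{equation}
In particular $h_a\le C\eps$, the map $\hPhi_a$ is $C$-Lipschitz, and $1\le\hJ_a\le C$.
\end{lemma}

The pointwise error of $\hJ_a$ is therefore $O(h_a^{\beta-1})$. The next lemma identifies the cancellation in it.

\begin{lemma}[Divergence form of the Jacobian error]\label{lem:jacobian}
For a dense cloud there is a Lipschitz field $F_a:Q_0\to\R^d$ such that, almost everywhere,
\[
 \hJ_a-J_a=\dv F_a+\cR_a,\qquad|F_a|\le Ch_a^\beta,\qquad|\cR_a|\le Ch_a^{\min\{\beta,2\beta-2\}}.
\]
\end{lemma}

We use the following form of the negative Sobolev bound, which requires no second derivatives of $M$.

\begin{lemma}[Transport from a weak estimate]\label{lem:transport}
Let $1<p<\infty$, and let $\mu$ be a probability measure with density at least $c$ with respect to $\Unif(M)$. If $|\mu(\varphi)-\pi_M(\varphi)|\le\delta\|\nabla\varphi\|_{L^{p'}(M)}$ for all $\varphi\in C^1(\R^D)$, then $W_p(\mu,\pi_M)\le C\delta$.
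\end{lemma}

\begin{proposition}[Stability of the target]\label{prop:stability}
Let the cloud be dense, let $1<p<\infty$, and let the weights satisfy $1/2\le q_a\le C$. Suppose there are $\lambda\in\R$ and $\delta\ge0$ such that
\begin{equation}\label{eq:weak}
 \Bigl|\int\psi\,(q_a-\lambda J_a)\,du\Bigr|\le\delta\|\nabla\psi\|_{L^{p'}(\R^d)}
\end{equation}
for every $a$ and every Lipschitz $\psi$ vanishing outside $B(0,2\rho)$. Normalize $g$ to vanish at a point of $\cX$. Then $w\le C$ and $Z\ge c$, and every probability density $f$ on $\sS$ satisfies
\[
 W_p(\hPhi_\#f,\pi_M)\le C\bigl(\delta+\cD_{p,\beta}+\|f-w/Z\|_\infty\bigr).
\]
\end{proposition}

\subsection{Geometric convergence of the independence sampler}

\begin{proposition}[Ergodicity uniformly over clouds]\label{prop:mixing}
Under the hypotheses of Proposition~\ref{prop:stability}, the law $\nu$ with density $w/Z$ is invariant for the kernel $\mathsf P$ of Algorithm~\ref{alg}, and $\mathsf P(s,\cdot)\ge c\nu$ for all $s\in\sS$. For every initial law and every $m\ge0$,
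\[
 W_p(\hpi_m,\pi_M)\le C\bigl(e^{-cm}+\delta+\cD_{p,\beta}\bigr).
\]
\end{proposition}

The iterations are also cheap. A uniform proposal lies in at most $2^d$ of the cubes $2Q_j$ on average. These are found by descending the dyadic tree through the nodes $Q$ with $u\in2Q$. Level $i$ has at most $\min\{2^{id},N\}$ nodes, and each qualifies with probability at most $2^{d-id}$. For fixed $d$ and $k$, an iteration therefore takes one evaluation of $g$ and $O(D+\log N)$ arithmetic operations in expectation.

\subsection{Constraints without positive reach}

Now let $1<\beta<2$ and suppose the $N$ observations are uniform. Build the charts from the first $\lceil N/2\rceil$ of them, and call the others $X_1',\dots,X_n'$. Let $K$ be the uniform probability density on $B(0,\ell)\subset\R^d$, where $\ell:=\frac\rho2N^{-(2-\beta)/d}$. Put
\[
 \widehat V:=\sum_a\int_{Q_0}\chi_a(\hPhi_a)\hJ_a\,du,\qquad
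 \sigma_a:=\frac1n\sum_{i=1}^n\mathbf 1\{X_i'\in B(x_a,R),\ u_a(X_i')\in Q_0\}\,\delta_{u_a(X_i')}.
\]
Extending functions on $Q_0$ by zero, define the corrected weights
\begin{equation}\label{eq:corrected}
 \widetilde q_a:=\hJ_a+K*(\widehat V\sigma_a-\hJ_a),\qquad q_a:=\min\{2^d,\max\{1/2,\widetilde q_a\}\}.
\end{equation}

\begin{theorem}[Smoothness below two]\label{thm:rough}
Suppose Assumptions~\ref{ass:M}--\ref{ass:tuning} hold with $1<\beta<2$ and $d\ge4$. Let the $N\ge3$ observations be independent with law $\Unif(M)$. For $1\le p<\infty$, Algorithm~\ref{alg} with the weights \eqref{eq:corrected} satisfies, from every initial law,
\[
 \E W_p(\hpi_m,\pi_M)\le C_p\bigl(e^{-cm}+N^{-\beta/d}\bigr),
\]
where $C_p$ may also depend on $p$.
\end{theorem}

These weights involve integrals of known functions, so the operation count above does not apply to them.

\section{Sharpness of the Rates}

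The following lower bounds apply to all methods, whatever their running time.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\beta>1$ and let $g$ satisfy Assumption~\ref{ass:g}.
\begin{enumerate}
\item[(i)] Suppose Assumptions~\ref{ass:M} and~\ref{ass:tuning} hold. For every dense cloud $\cX\subset M$ and every $1\le p\le\infty$, there is $M'\in\cM(\beta,R/2,C,2V)$ with $\cX\subset M'$ and
\[
 W_p(\pi_M,\pi_{M'})\ge c\,\|d_{\cX}^{\,\beta}\|_{L^p(M)}.
\]
\item[(ii)] There are $r,L,V$ depending only on $d,\beta$, and $c>0$ depending only on $d,\beta,G$, such that for all $N\ge3$ and $1\le p\le\infty$,
\[
 \inf_{\widehat\mu}\ \sup_{M\in\cM(\beta,r,L,V)}\E W_p(\widehat\mu,\pi_M)\ge c\Bigl(\frac{\min\{p,\log N\}}{N}\Bigr)^{\beta/d}.
\]
The infimum is over probability measures computed from $N$ independent observations with law $\Unif(M)$. The supremum may be restricted to $C^\infty$ manifolds.
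\end{enumerate}
\end{theorem}

By (i), a method that sees only $\cX$ and $g$ makes an error of at least $c\cD_{p,\beta}/2$ on one of $M$ and $M'$. By (ii), the rates in Corollary~\ref{cor:rate}(i) and Theorem~\ref{thm:rough} are minimax. For $\beta=2$ the manifolds in (ii) have reach bounded below, by Lemma~\ref{lem:geometry}(i), and the construction keeps them in a fixed ball. Thus $N^{-2/d}$ is also the minimax $W_2$ rate in the model of \citet{bb2026}.

\section{Example: The torus revisited}

\citet{bb2026} treat the torus in $\R^3$ with radii $3$ and $1$, whose reach is $1$, with $g(x)=x_3$. Their guarantee uses $\widetilde O(\etar^{-2})$ observations, and their iteration count contains the factor $\exp\{5/(64\etar^2)\}$.

Here $d=2$ and $R=1/500$ is admissible. The torus is smooth and compact, so Assumption~\ref{ass:M} holds for every $\beta$, with $r=1/8$ and some finite $L$. Corollary~\ref{cor:rate}(i) with $\beta=k+1$ gives expected $W_2$ error at most $\etar$ with
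\[
 N=O(\etar^{-2/(k+1)}),\qquad m=O(\log(1/\etar)).
\]
Affine fits need $O(\etar^{-1})$ observations, and cubic fits need $O(\etar^{-1/2})$.

Suppose instead that $f_{\rm obs}(y)\asymp|y-y_0|^b$ for some $y_0\in M$ and $0<b<1$. With probability bounded below, there is a gap of radius $N^{-1/(2+b)}$ around $y_0$. A bound by the squared covering radius then gives no better than $N^{-2/(2+b)}$. Since $1/f_{\rm obs}\in L^2(M)$, Corollary~\ref{cor:rate}(ii) still gives the rate $N^{-1}$ with $k=1$.

\section{Conclusion}

For smoothness $\beta\ge2$, the accuracy attainable from a noiseless cloud is determined by an average of its gaps. A chain with logarithmically many iterations attains it. For uniform clouds, finite $p$ and $d\ge4$, the optimal rate extends to all $\beta>1$.

We have not determined the minimax rate when $1<\beta<2$ and either $d\le3$ or $p=\infty$, and we have not treated noisy observations. Our constants are free of the ambient dimension, but they grow quickly with $d$ and $G$.

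\appendix
\section{Appendix}

Adding a constant to $g$ changes neither the target nor the algorithm. We therefore assume that $g$ vanishes at a point of $M$.

\subsection{Proof of Lemma~\ref{lem:geometry}}

\begin{proof}
(i) Let $\Pi_z$ be the orthogonal projection onto the tangent space at $z$, and let $\Pi_z^\perp=I-\Pi_z$. By \citet[Theorem~4.18]{federer1959}, the reach is at least $\tau_0$ if and only if
\begin{equation}\label{eq:federer}
 |\Pi_z^\perp(z'-z)|\le|z'-z|^2/(2\tau_0)\qquad\text{for all }z,z'\in M.
\end{equation}
In that case the angle $\vartheta$ between the two tangent spaces satisfies $\sin(\vartheta/2)\le|z-z'|/(2\tau_0)$ \citep{boissonnat2019}. Hence $\|\Pi_z-\Pi_{z'}\|\le|z-z'|/\tau_0$.

For $z,z'\in M\cap B(y,\tau_0/4)$, these two bounds give $|\Pi_y^\perp(z'-z)|\le|z'-z|/2$. It follows that $|\Pi_y(z'-z)|\ge\frac{\sqrt3}{2}|z'-z|$. So $z\mapsto\Pi_y(z-y)$ is an injective local diffeomorphism on this set. Preimages of points of $T_y\cap B(0,\tau_0/8)$ lie within $\tau_0/(4\sqrt3)$ of $y$. The image is thus relatively open and closed in that ball, and so contains it. This defines $\phi_y$, with $\|\nabla\phi_y\|\le1/\sqrt3$.

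Let $z,z'$ lie over $v,v'$, let $A=\nabla\phi_y(v)$ and $A'=\nabla\phi_y(v')$, and let $e\in T_y$ be a unit vector. Since $(A'-A)e\in T_y^\perp$ and $e+Ae\in T_z$,
\[
 \tfrac34|(A'-A)e|\le|\Pi_z^\perp(A'-A)e|=|\Pi_z^\perp(e+A'e)|
 \le\frac{2}{\sqrt3}\frac{|z-z'|}{\tau_0}\le\frac43\frac{|v-v'|}{\tau_0}.
\]
Thus $\nabla\phi_y$ is $(2/\tau_0)$-Lipschitz, which proves the first claim.

Conversely, for $\beta\ge2$ the left side of \eqref{eq:federer} is at most $L|z'-z|^2/2$ when $|z'-z|<r$. Otherwise it is at most $|z'-z|^2/r$.

(ii) For $t\le r$, the set $M\cap B(y,t)$ lies between the graphs of $\phi_y$ over the balls of radii $t/(1+L)$ and $t$. This gives the volume bounds for such $t$. A maximal $r$-separated subset of $M$ then has at most $C$ points, and connectedness gives $\diam M\le C$. The remaining values of $t$ follow by changing the constants.

(iii) Take a maximal $(r/4)$-separated set $\{y_i\}\subset M$. It has at most $C$ points. Let $M_i$ be the graph piece at $y_i$. The Poincar\'e inequality on a Euclidean ball holds with a constant independent of $s$ \citep[equation~(7.45)]{gilbarg2001}. Applied in graph coordinates, it gives numbers $m_i$ with
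\[
 \|(\varphi-m_i)\mathbf 1_{M_i}\|_{L^s(M)}\le C\|\nabla\varphi\|_{L^s(M)}.
\]
If $|y_i-y_j|\le r/2$, then $M_i\cap M_j$ contains $M\cap B(y_i,r/2)$, which has volume at least $c$. Hence $|m_i-m_j|\le C\|\nabla\varphi\|_{L^s(M)}$. By connectedness any two indices are joined by a chain of such pairs. Therefore $\|\varphi-m_1\|_{L^s(M)}\le C\|\nabla\varphi\|_{L^s(M)}$.

Finally, $|g|\le C$ on $M$ by (ii), so the density of $\pi_M$ lies between $c$ and $C$. Thus $|\pi_M(\varphi)-m_1|\le C\|\varphi-m_1\|_{L^s(M)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gaps}}

\begin{proof}
Let $f_*(y)$ be the infimum over $t>0$ of the average of $f_{\rm obs}$ on $M\cap B(y,t)$. Lemma~\ref{lem:geometry}(ii) gives $\Pp\{d_{\cX}(y)>t\}\le\exp\{-cNf_*(y)t^d\}$ for all $t>0$. Integrating,
\[
 \E\,d_{\cX}(y)^{sp}\le\Gamma(1+b)\,(cNf_*(y))^{-b},\qquad b:=sp/d.
\]
By Jensen's inequality, $f_*^{-b/2}$ is bounded by the Hardy--Littlewood maximal function of $f_{\rm obs}^{-b/2}$. The measure $\Unif(M)$ is doubling, so the maximal operator is bounded on $L^2(M)$ \citep[Theorem~2.2]{heinonen2001}. Hence $\int f_*^{-b}\le C\int f_{\rm obs}^{-b}$. Integrate over $y$, use $\Gamma(1+b)\le(1+b)^b$, and take $p$-th roots. This proves \eqref{eq:moment}.

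Now let $f_{\rm obs}\ge f_{\min}$. If $p\le\log N$, put $\bar p=p+\log(1/\alpha)$. Then $\cD_{p,s}\le\cD_{\bar p,s}$. By Markov's inequality, $\cD_{\bar p,s}$ exceeds $e(\E\cD_{\bar p,s}^{\bar p})^{1/\bar p}$ with probability at most $e^{-\bar p}\le\alpha$. So \eqref{eq:moment} gives the tail bound.

If $p>\log N$, use $\cD_{p,s}\le\eps^s$. A union bound over a $(t/2)$-net gives $\Pp\{\eps>t\}\le Ct^{-d}e^{-cNt^d}$. This is at most $\alpha$ when $t^d$ is a large multiple of $(\log N+\log(1/\alpha))/N$. In both cases, integrating the tail gives the bound on the mean.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
By Lemma~\ref{lem:local}, the output is always within $C$ of a point of $M$. Thus $W_p(\hpi_m,\pi_M)\le C$. If the cloud is not dense, then $d_{\cX}\ge\eps_0/2$ on a ball of radius $\eps_0/2$ centered on $M$. Then $\cD_{p,\beta}\ge\cD_{1,\beta}\ge c$, and \eqref{eq:main} holds.

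Let the cloud be dense and let $1<p<\infty$. If $\psi$ is Lipschitz and vanishes outside $B(0,2\rho)$, integration along a coordinate direction gives
\begin{equation}\label{eq:friedrichs}
 \|\psi\|_{L^{p'}}\le4\rho\|\nabla\psi\|_{L^{p'}}.
\end{equation}
Since $\beta\ge2$, we have $\min\{\beta,2\beta-2\}=\beta$. Lemma~\ref{lem:jacobian}, integration by parts and \eqref{eq:h} yield
\[
 \Bigl|\int\psi(\hJ_a-J_a)\Bigr|
 \le\bigl(\|F_a\|_{L^p}+4\rho\|\cR_a\|_{L^p}\bigr)\|\nabla\psi\|_{L^{p'}}
 \le C\cD_{p,\beta}\|\nabla\psi\|_{L^{p'}}.
\]
This is \eqref{eq:weak} with $\lambda=1$ and $\delta=C\cD_{p,\beta}$. Proposition~\ref{prop:mixing} now gives \eqref{eq:main}. The constants do not depend on $p$, so the cases $p=1$ and $p=\infty$ follow by taking limits.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Parts (i) and (ii) combine Theorem~\ref{thm:main} with Proposition~\ref{prop:gaps}.

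In (iii), $M$ is a compact connected $C^2$ submanifold without boundary, its reach is at least a known $\tau_0$, and $f_{\rm obs}=1$. The potential is $C^2$ near a known closed ball containing $M$. Composing it with the projection onto that ball gives a Lipschitz potential on $\R^D$ with the same target. Now apply Lemma~\ref{lem:geometry}(i) and part (i) with $p=\beta=2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:charts}}

\begin{proof}
The bound $|\cA|\le C$ follows from separation and Lemma~\ref{lem:geometry}(ii). It implies the Lipschitz bound for $\chi_a$. Since $\eps\le\rho/4$, each point of $M$ is within $5\rho/4$ of some $x_a$. Hence $\sum_a\chi_a=1$ on $M$.

\emph{The frame.} Fix $a$, and write $T=T_{x_a}$ and $\phi=\phi_{x_a}$. At stage $i\le d$, choose a unit vector $e\in T$ orthogonal to $E^1,\dots,E^{i-1}$. Some $x\in\cX$ lies within $\rho/4$ of $x_a+\rho e/2+\phi(\rho e/2)$. It satisfies $|x-x_a|<\rho$ and $\langle x-x_a,e\rangle\ge\rho/4$. The component normalized at stage $i$ therefore has length at least $\rho/4$.

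Let $s_i$ be the length of the component of $E^i$ in $T^\perp$. For $x\in M\cap B(x_a,\rho)$, the component of $x-x_a$ in $T^\perp$ has length at most $\eta\rho$. Thus $s_i\le4(\eta+\sum_{j<i}s_j)$, and induction gives $\sum_{i\le d}s_i\le5^d\eta=1/10$. Consequently the singular values of $A:=E_a^\top|_T$ lie in $[0.99,1]$.

\emph{The chart.} On $T\cap B(0,R)$ put $\Theta(v):=Av+E_a^\top\phi(v)$. Since $\eta\le0.02$, we have $|\Theta(v)-\Theta(v')|\ge0.97|v-v'|$. For $|u|<0.9R$, the map $v\mapsto A^{-1}(u-E_a^\top\phi(v))$ is a contraction of the closed ball of radius $0.95R$ in $T$. So $\Theta(v)=u$ has a unique solution $v$, and we set $\Phi_a(u):=x_a+v+\phi(v)$.

The Lipschitz constant of $\Phi_a$ is at most $1.02/0.97<1.1$. The bound $\|\Phi_a\|_\beta\le C$ follows from $\nabla\Theta^{-1}=(\nabla\Theta)^{-1}\circ\Theta^{-1}$ and the chain rule. The identity $x=\Phi_a(u_a(x))$ follows from Assumption~\ref{ass:M} and the injectivity of $\Theta$. Since $B(0,2\rho)\subset Q_0\subset\overline B(0,0.75R)$, we obtain \eqref{eq:range}.

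\emph{The initial cube.} By \eqref{eq:range} and $\rho/4<0.175R$, for $u\in Q_0$ and $x\in\cX$,
\begin{equation}\label{eq:near}
 |x-\Phi_a(u)|\le\rho/4\quad\Longrightarrow\quad u_a(x)\in U_a\ \text{ and }\ |u_a(x)-u|\le|x-\Phi_a(u)|.
\end{equation}
Apply this at the centers of the $n_0^d$ subcubes of $Q_0$, whose half-side $3\rho/n_0$ exceeds $\eps$. It shows that $Q_0$ is filled.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
\emph{Stability of the fit.} Let $(u_i)$ be the coordinates of the points chosen for $Q_j$, and let $P$ be a scalar polynomial of degree at most $k$. Markov's polynomial inequality bounds each partial derivative of $P$ on $Q_j$ by $2k^2\ell_j^{-1}\sup_{Q_j}|P|$. Each point of $Q_j$ is within $\ell_j/n_0$ of some $u_i$ in every coordinate. Since $n_0=4dk^2$, it follows that $\sup_{Q_j}|P|\le2\max_i|P(u_i)|$. Scaling and equivalence of norms give
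\[
 \sup_{2Q_j}\bigl(|P|+\ell_j\|\nabla P\|\bigr)\le C\max_i|P(u_i)|.
\]
Pairing with unit vectors extends this to $\R^D$-valued polynomials, with a constant free of $D$.

In particular the least-squares fit is unique, is linear in the data, and reproduces polynomials of degree at most $k$. Its values at the nodes are an orthogonal projection of the data. So the fit $P$ to any data $(y_i)$ satisfies
\begin{equation}\label{eq:ls}
 \sup_{2Q_j}\bigl(|P|+\ell_j\|\nabla P\|\bigr)\le C\max_i|y_i|.
\end{equation}
Taking the data $x-x_a$ gives $|P_j-x_a|\le C$ on $2Q_j$. Reproduction of affine maps gives $u_a\circ P_j=\mathrm{id}$.

\emph{Gluing.} We have $0\le\zeta_j\le\theta_j$, and $\sum_j\zeta_j=\max_j\theta_j=1$ on $Q_0$. This proves the first sentence of the lemma and the identity $\hPhi_a-\Phi_a=\sum_je_j$. Because the sides are in decreasing order, $\zeta_j$ is $(4/\ell_j)$-Lipschitz.

For a dense cloud, the data are $\Phi_a(u_i)$. Let $P_j^*$ be the Taylor polynomial of $\Phi_a$ at $z_j$ of degree $\lceil\beta\rceil-1\le k$. On $2Q_j\cap Q_0$,
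\[
 |\Phi_a-P_j^*|+\ell_j\|\nabla(\Phi_a-P_j^*)\|\le C\ell_j^\beta.
\]
By \eqref{eq:ls}, the same bound holds for $P_j-P_j^*$. The product rule gives \eqref{eq:ej}.

A point lies in at most $2^d$ of the cubes $2Q_j$ of any one size. Summing a geometric series, for $s>0$,
\begin{equation}\label{eq:geometric}
 \sum_j\ell_j^s\mathbf 1_{2Q_j}\le\frac{2^d}{1-2^{-s}}\,h_a^s.
\end{equation}
Together with \eqref{eq:ej}, this proves \eqref{eq:charterror}.

\emph{Comparison with the gaps.} Each $Q_j$ has a child that is not filled. So it contains a cube $H_j$ of side $\ell_j/(2n_0)$ that misses $U_a$. Let $H_j'$ be the concentric cube with half the side of $H_j$. Then
\begin{equation}\label{eq:holes}
 d_{\cX}\circ\Phi_a\ge\frac{\ell_j}{8n_0}\ \text{ on }H_j',\qquad
 d_{\cX}\circ\Phi_a\le1.1\sqrt d\,\ell_j\ \text{ on }Q_j.
\end{equation}
The first bound follows from \eqref{eq:near}, since $\ell_j/(8n_0)<\rho/4$. The second holds because $Q_j$ meets $U_a$. The cubes $H_j'$ are disjoint, so for finite $p$,
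\[
 \int_{Q_0}h_a^{sp}\le\sum_j(2\ell_j)^d\ell_j^{sp}
 \le(8n_0)^{d+sp}\int_{Q_0}(d_{\cX}\circ\Phi_a)^{sp}
 \le(8n_0)^{d+sp}\,V\,\cD_{p,s}^p.
\]
Taking $p$-th roots proves \eqref{eq:h}, and $p=\infty$ follows in the limit. The final claims follow from \eqref{eq:charterror}, \eqref{eq:h} and $E_a^\top\nabla\hPhi_a=I$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jacobian}}

\begin{proof}
Both $\nabla\Phi_a$ and $\nabla\hPhi_a$ take values in the convex set
\[
 \{A\in\R^{D\times d}:E_a^\top A=I,\ \|A\|\le C\}.
\]
On this set $I\preceq A^\top A\preceq C^2I$. The function $\mathcal J(A):=\det(A^\top A)^{1/2}$ is a smooth function of the $d\times d$ matrix $A^\top A$. Its first two derivatives on this set, for the Frobenius inner product, are therefore bounded independently of $D$.

Put $\mathsf B(u):=\nabla\mathcal J(\nabla\Phi_a(u))$ and $\gamma:=\min\{1,\beta-1\}$. Then $\mathsf B$ is bounded and $\gamma$-H\"older, with constants $C$. Taylor's formula and \eqref{eq:charterror} give
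\[
 \Bigl|\hJ_a-J_a-\sum_j\langle\mathsf B,\nabla e_j\rangle\Bigr|\le Ch_a^{2\beta-2}.
\]
Define $F_a:=\sum_j\mathsf B(z_j)^\top e_j$. This field is Lipschitz, and $\dv F_a=\sum_j\langle\mathsf B(z_j),\nabla e_j\rangle$. By \eqref{eq:ej} and \eqref{eq:geometric}, we have $|F_a|\le Ch_a^\beta$ and
\[
 \sum_j|\langle\mathsf B-\mathsf B(z_j),\nabla e_j\rangle|
 \le C\sum_j\ell_j^{\gamma+\beta-1}\mathbf 1_{2Q_j}\le Ch_a^{\gamma+\beta-1}.
\]
Since $\gamma+\beta-1=\min\{\beta,2\beta-2\}$ and $h_a\le C$, the bound on $\cR_a$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}

\begin{proof}
The map $\nabla\varphi|_M\mapsto\mu(\varphi)-\pi_M(\varphi)$ is a well-defined functional of norm at most $\delta$ on a subspace of $L^{p'}(M;\R^D)$. The Hahn--Banach theorem gives a field $\mathbf F$ with $\|\mathbf F\|_{L^p(M)}\le\delta$ and
\[
 \mu(\varphi)-\pi_M(\varphi)=\int\langle\nabla\varphi,\mathbf F\rangle\,d\Unif(M).
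\]
Let $f_t\ge c$ be the density of $\mu_t:=(1-t)\pi_M+t\mu$, and put $v_t:=\mathbf F/f_t$. Then $\partial_t\mu_t+\dv(v_t\mu_t)=0$ in the sense of distributions on $\R^D$.

For $1<p<\infty$, a weakly continuous solution of this equation with finite $p$-th moments satisfies $W_p(\mu_0,\mu_1)\le\int_0^1\|v_t\|_{L^p(\mu_t)}\,dt$ \citep[Theorem~8.3.1]{ambrosio2008}. Here $\|v_t\|_{L^p(\mu_t)}\le c^{-1/p'}\delta\le C\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stability}}

\begin{proof}
\emph{Bounds on the densities.} On the support of $\chi_a$ we have $|g|\le C$. So $\omega_a$ is bounded by $C$ and is $C$-Lipschitz on $\R^D$. In particular $w\le C$. By the area formula, the density of $\Phi_\#w$ with respect to $\Vol_M$ is
\[
 y\mapsto\sum_{a:\,y\in\Phi_a(Q_0)}\frac{w(a,u_a(y))}{J_a(u_a(y))}.
\]
By \eqref{eq:range}, the sum includes every $a$ with $\chi_a(y)>0$. Using $q_a\ge1/2$ and \eqref{eq:charterror}, it is at least $c(e^{-g(y)}-C\eps^\beta)$. This is bounded below by a positive constant when $\eps_0$ is small. Hence $c\le Z\le C$.

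Put $\xi:=\|f-w/Z\|_\infty$. The distance to be bounded is at most $C$, so we may assume that $\xi$ is below a small constant. Then $f\le C$, and the density of $\mu:=\Phi_\#f$ is at least $c$. Coupling through a common state in $\sS$ and using \eqref{eq:charterror} and \eqref{eq:h} gives
\begin{equation}\label{eq:position}
 W_p(\hPhi_\#f,\mu)\le C\cD_{p,\beta}.
\end{equation}

\emph{Comparison on $M$.} Let $\varphi\in C^1(\R^D)$ satisfy $\pi_M(\varphi)=0$, and put $\psi_a:=(\varphi\omega_a)\circ\Phi_a$. This function is Lipschitz. It vanishes outside $B(0,2\rho)$ because $|\Phi_a(u)-x_a|\ge|u|$. Moreover,
\[
 \sum_a\int\psi_aJ_a\,du=\int_M\varphi e^{-g}\,d\Vol_M=0.
\]
Therefore
\begin{align*}
 \mu(\varphi)={}&\sum_a\int_{Q_0}\varphi(\Phi_a)\Bigl\{\Bigl(f-\frac wZ\Bigr)(a,\cdot)+\frac{q_a}{Z}\bigl(\omega_a(\hPhi_a)-\omega_a(\Phi_a)\bigr)\Bigr\}du\\
 &+\frac1Z\sum_a\int\psi_a(q_a-\lambda J_a)\,du.
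\end{align*}
By H\"older's inequality, the first line has absolute value at most $C(\xi+\cD_{p,\beta})\|\varphi\|_{L^{p'}(M)}$. By \eqref{eq:weak} and the product rule, the second has absolute value at most $C\delta(\|\varphi\|_{L^{p'}(M)}+\|\nabla\varphi\|_{L^{p'}(M)})$. Lemma~\ref{lem:geometry}(iii) gives
\[
 |\mu(\varphi)-\pi_M(\varphi)|\le C(\xi+\cD_{p,\beta}+\delta)\|\nabla\varphi\|_{L^{p'}(M)}.
\]
Neither side changes when a constant is added to $\varphi$. Lemma~\ref{lem:transport} and \eqref{eq:position} complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mixing}}

\begin{proof}
Let $\alpha(s,s')$ be the acceptance probability. The product $w(s)\alpha(s,s')=\min\{w(s),w(s')\}$ is symmetric, so $\nu$ is invariant. Also $\alpha(s,s')\ge w(s')/\sup w$. Hence
\[
 \mathsf P(s,\cdot)\ge\frac{Z}{|\cA|(6\rho)^d\sup w}\,\nu\ge c_1\nu
\]
for a constant $c_1\in(0,1)$. By induction, the law of $S_m$ is $(1-t)\nu+t\sigma$, where $t=(1-c_1)^m$ and $\sigma$ is a probability measure on $\sS$.

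The measure $\sigma$ may be singular, so we smooth it. Let $b:=\lceil t^{-1/(d+1)}\rceil$ and cut each copy of $Q_0$ into $b^d$ equal cubes. Spread the $\sigma$-mass of each cube uniformly over it. This gives a density $\bar\sigma\le Cb^d$. Put $f:=(1-t)w/Z+t\bar\sigma$. Since each $\hPhi_a$ is $C$-Lipschitz,
\[
 W_\infty(\hpi_m,\hPhi_\#f)\le C/b\le Ct^{1/(d+1)},\qquad
 \|f-w/Z\|_\infty\le Ctb^d\le Ct^{1/(d+1)}.
\]
Now apply Proposition~\ref{prop:stability} to $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}

\begin{proof}
We may take $p\ge2$, and in this proof constants may depend on $p$. The quantities $\eps$ and $\cD_{p,s}$ refer to the first half of the sample. If that half is not dense, the error is at most $C\cD_{p,\beta}$, as in Section~\ref{sec:proofmain}. By \eqref{eq:tail}, this case contributes at most $CN^{-\beta/d}$ to the mean.

Condition on a dense first half, and write $\E'$ for expectation over the second. By Lemma~\ref{lem:charts}, the mean of $\sigma_a$ has density $J_a/V_M$ on $Q_0$. Set
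\[
 \lambda:=\widehat V/V_M,\qquad\Delta_a:=\hJ_a-\lambda J_a,\qquad\xi_a:=\sigma_a-\E'\sigma_a.
\]
Then $\widehat V\le C$, and \eqref{eq:corrected} gives
\begin{equation}\label{eq:split}
 q_a-\lambda J_a=(\Delta_a-K*\Delta_a)+\widehat V\,K*\xi_a+(q_a-\widetilde q_a).
\end{equation}
We bound the contribution of each term to $\delta$ in \eqref{eq:weak}.

\paragraph{Step 1: the geometric error.}
By Lemma~\ref{lem:jacobian},
\[
 \widehat V-V_M=\sum_a\int\bigl(\chi_a(\hPhi_a)-\chi_a(\Phi_a)\bigr)\hJ_a+\sum_a\int\chi_a(\Phi_a)(\dv F_a+\cR_a).
\]
Integrating by parts and using $2\beta-2<\beta$, we obtain $|\lambda-1|\le C\cD_{1,2\beta-2}$.

Let $\psi$ be as in \eqref{eq:weak} and put $\psi^\circ:=\psi-K*\psi$. Its support lies in the interior of $Q_0$, and
\[
 \|\nabla\psi^\circ\|_{L^{p'}}\le2\|\nabla\psi\|_{L^{p'}},\qquad\|\psi^\circ\|_{L^{p'}}\le\ell\|\nabla\psi\|_{L^{p'}}.
\]
On $Q_0$ we have $\Delta_a=\dv F_a+\cR_a+(1-\lambda)J_a$. Since $K$ is even,
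\[
 \Bigl|\int\psi(\Delta_a-K*\Delta_a)\Bigr|=\Bigl|\int\psi^\circ\Delta_a\Bigr|\le\delta_1\|\nabla\psi\|_{L^{p'}},\qquad
 \delta_1:=C(\cD_{p,\beta}+\ell\,\cD_{p,2\beta-2}).
\]
By \eqref{eq:tail} and the choice of $\ell$, we have $\E\delta_1\le CN^{-\beta/d}$.

\paragraph{Step 2: the fluctuation of the counts.}
Let $v_d$ be the volume of the unit ball of $\R^d$. The Lipschitz field
\[
 \Lambda(u):=\frac{u}{d\,v_d\max\{|u|,\ell\}^d}
\]
satisfies $\dv\Lambda=K$ and $|\Lambda|\le C\ell^{1-d}$. Since $d>2$, it also satisfies $\int|\Lambda|^2\le C\ell^{2-d}$. Integration by parts shows that the second term of \eqref{eq:split} contributes at most $\delta_2:=C\sum_a\|\Lambda*\xi_a\|_{L^p(Q_0)}$.

Consider $n$ i.i.d.\ variables bounded by $b$ and with second moment at most $v$. By Bernstein's inequality, their centered average has $L^s$ norm at most $C_s(\sqrt{v/n}+b/n)$. Apply this to $K$ and to each coordinate of $\Lambda$. Since $n\ell^d\asymp N^{\beta-1}$, for every $u$ and $s\ge2$,
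\begin{equation}\label{eq:bernstein}
 \bigl(\E'|K*\xi_a(u)|^s\bigr)^{1/s}\le C_sN^{-(\beta-1)/2},\qquad
 \bigl(\E'|\Lambda*\xi_a(u)|^s\bigr)^{1/s}\le C_s\ell N^{-(\beta-1)/2}.
\end{equation}
It follows that
\[
 \E'\delta_2\le CN^{-(2-\beta)/d-(\beta-1)/2}=CN^{-\beta/d-(\beta-1)(1/2-2/d)}\le CN^{-\beta/d}.
\]
The last inequality uses $d\ge4$.

\paragraph{Step 3: the truncation.}
We have $|\Delta_a|+|\lambda-1|\le C\eps^{\beta-1}$. For small $\eps_0$ this gives $|\widetilde q_a-J_a|\le1/4+\widehat V|K*\xi_a|$ on $Q_0$. The truncation interval contains $[J_a-1/2,J_a+1/2]$. So for every $s\ge1$,
\[
 |q_a-\widetilde q_a|\le(\widehat V|K*\xi_a|-1/4)_+\le C_s|K*\xi_a|^s.
\]
By \eqref{eq:friedrichs}, the third term of \eqref{eq:split} contributes at most $\delta_3:=4\rho\sum_a\|q_a-\widetilde q_a\|_{L^p(Q_0)}$. Choose $s$ with $s(\beta-1)/2\ge\beta/d$. Then \eqref{eq:bernstein}, used with exponent $sp$, gives $\E'\delta_3\le CN^{-\beta/d}$.

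Thus \eqref{eq:weak} holds with $\delta=\delta_1+\delta_2+\delta_3$. Apply Proposition~\ref{prop:mixing} and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a smooth function $b_0:\R^d\to[0,1]$ that is compactly supported in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. Consider a finite family of disjoint cubes with centers $z_j'$ and sides $\ell_j'\le C$. By scaling, any sum $b$ of the functions $(\ell_j')^\beta b_0((\cdot-z_j')/\ell_j')$ with bounded coefficients satisfies $\sup|b|+\|b\|_\beta\le C$. Below, $t>0$ is a small constant.

\paragraph{Step 1: small deformations preserve the model.}
Let $M$ satisfy Assumptions~\ref{ass:M} and~\ref{ass:tuning}. Let $\Xi:\R^D\to\R^D$ satisfy $\sup|\Xi-\mathrm{id}|+\|\Xi-\mathrm{id}\|_\beta\le Ct$. We claim that $\Xi(M)\in\cM(\beta,R/2,C,2V)$ for small $t$.

The map $\Xi$ is a diffeomorphism with bi-Lipschitz constants close to one, which gives the volume bound. Fix $y\in M$. On $T_y\cap B(0,R)$, the map
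\[
 \Psi(v):=\Xi(y+v+\phi_y(v))-\Xi(y)
\]
has derivative within $0.04$ of the inclusion. Its image, translated by $\Xi(y)$, contains $\Xi(M)\cap B(\Xi(y),R/2)$.

Let $T'$ be the range of $\nabla\Psi(0)$. The projection of $\Psi$ onto $T'$ is the sum of $\nabla\Psi(0)$, whose singular values are at least $0.96$, and a $0.08$-Lipschitz map. The contraction argument in the proof of Lemma~\ref{lem:charts} shows that this projection is injective. It also gives an inverse on $T'\cap B(0,R/2)$ with bounded $\|\cdot\|_\beta$. Composing $\Psi$ with this inverse gives the required graph.

\paragraph{Step 2: proof of (i).}
The sets $\Phi_a(Q_0)$ cover $M$. So for some $a$,
\[
 \|(d_{\cX}\circ\Phi_a)^\beta\|_{L^p(Q_0)}\ge c\,\cD_{p,\beta}.
\]
For this $a$, let $z_j'$ and $\ell_j'=\ell_j/(2n_0)$ be the center and side of the empty cube $H_j$ in the proof of Lemma~\ref{lem:local}. Put
\[
 b(u):=\sum_j\ell_j^\beta\,b_0\bigl((u-z_j')/\ell_j'\bigr).
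\]
Then $b=\ell_j^\beta$ on a fixed fraction of $Q_j$. The second bound in \eqref{eq:holes} therefore gives $\|b\|_{L^p(Q_0)}\ge c\,\cD_{p,\beta}$.

Choose a unit vector $\mathbf n$ with $E_a^\top\mathbf n=0$. Choose a smooth cutoff $\vartheta$, radial about $x_a$, that equals $1$ on $B(x_a,0.85R)$ and vanishes outside $B(x_a,R)$. Define
\[
 \Xi(x):=x+t\,\vartheta(x)\,b(u_a(x))\,\mathbf n,\qquad M':=\Xi(M).
\]
Step~1 applies to $\Xi$. Since $b$ vanishes on $U_a$, the map $\Xi$ fixes each point of $\cX$, and so $\cX\subset M'$.

Let $y=\Phi_a(u)$ with $u\in Q_0$, and let $\Xi(z)$, $z\in M$, be a point of $M'$ nearest to $y$. Then $|z-y|\le Ct$. For small $t$, Lemma~\ref{lem:charts} gives $z=\Phi_a(u')$, where $u'=u_a(z)=u_a(\Xi(z))$. Hence $|u-u'|\le d_{M'}(y)$. Since $\Xi\circ\Phi_a$ is $2$-Lipschitz,
\[
 t\,b(u)=|y-\Xi(y)|\le|y-\Xi(z)|+|\Xi(z)-\Xi(y)|\le3d_{M'}(y).
\]
Every coupling with a law on $M'$ moves $y$ by at least $d_{M'}(y)$. Thus
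\[
 W_p(\pi_M,\pi_{M'})\ge\|d_{M'}\|_{L^p(\pi_M)}\ge c\|b\|_{L^p(Q_0)}\ge c\,\cD_{p,\beta}.
\]

\paragraph{Step 3: proof of (ii).}
Fix a smooth compact connected hypersurface $M_0\subset\R^{d+1}\subseteq\R^D$ without boundary that meets $[-1,2]^d\times[-1,1]$ exactly in $[-1,2]^d\times\{0\}$. Cut $[0,1]^d$ into $n^d$ cells of side $1/n$, with centers $z_j$. For $\varsigma\in\{-1,1\}^{n^d}$ put
\[
 b_\varsigma(u):=\sum_j\varsigma_jn^{-\beta}b_0(n(u-z_j)).
\]
Let $\Xi_\varsigma$ add $t\,b_0(x_{d+1},0,\dots,0)\,b_\varsigma(x_1,\dots,x_d)$ to the coordinate $x_{d+1}$, and set $M_\varsigma:=\Xi_\varsigma(M_0)$. This replaces the flat unit cube by the graph of $tb_\varsigma$. By Step~1, all these smooth manifolds lie in one class depending only on $d$ and $\beta$.

The area element $(1+t^2|\nabla b_\varsigma|^2)^{1/2}$ does not depend on $\varsigma$. A uniform sample of $M_\varsigma$ can therefore be written as $\Xi_\varsigma(Y_1),\dots,\Xi_\varsigma(Y_N)$, where the $Y_i$ are i.i.d.\ on $M_0$ with a law free of $\varsigma$. All cells have the same probability $\varpi\le C_1n^{-d}$, where we take $C_1\ge2$. Choose
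\[
 n:=\bigl\lceil(4C_1N/p_N)^{1/d}\bigr\rceil,
\]
so that $\varpi\le p_N/(4N)\le1/4$. The number $N_\emptyset$ of cells containing no $Y_i$ satisfies
\[
 \E N_\emptyset=n^d(1-\varpi)^N\ge n^de^{-p_N/2}\ge4C_1\sqrt N/\log N\ge8.
\]
The events that two distinct cells are empty are negatively correlated, since $(1-2\varpi)^N\le(1-\varpi)^{2N}$. Hence $\operatorname{Var}N_\emptyset\le\E N_\emptyset$. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:empty}
 N_\emptyset\ge\tfrac12n^de^{-p_N/2}.
\end{equation}

Draw $\varsigma$ uniformly and independently of the $Y_i$. Let $\varsigma'$ be obtained by reversing its signs on the empty cells. Given the $Y_i$, this operation preserves the uniform law of the signs and leaves the observations unchanged. So every estimator satisfies
\[
 2\,\E W_p(\widehat\mu,\pi_{M_\varsigma})
 =\E\bigl[W_p(\widehat\mu,\pi_{M_\varsigma})+W_p(\widehat\mu,\pi_{M_{\varsigma'}})\bigr]
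 \ge\E W_p(\pi_{M_\varsigma},\pi_{M_{\varsigma'}}).
\]
Over the central cube of side $1/(2n)$ in an empty cell, the two graphs are $2tn^{-\beta}$ apart vertically. For small $t$ both are $1$-Lipschitz. Points of $M_\varsigma$ over that cube are thus at distance at least $tn^{-\beta}$ from $M_{\varsigma'}$. Taken over all empty cells, these points have $\pi_{M_\varsigma}$-mass at least $cN_\emptyset n^{-d}$. On the event \eqref{eq:empty}, since $p_N\le p$,
\[
 W_p(\pi_{M_\varsigma},\pi_{M_{\varsigma'}})\ge tn^{-\beta}\bigl(ce^{-p_N/2}\bigr)^{1/p}\ge cn^{-\beta}\ge c(p_N/N)^{\beta/d}.
\]
This includes $p=\infty$, with $1/p=0$. The supremum of the risk is at least its average over $\varsigma$, which proves (ii).
\end{proof}

\end{document}
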